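# Contrastive learning without compactness: sharp Rademacher bounds and exact consistency thresholds

Claude

*Autonomous unpublished manuscript*

Existing Rademacher arguments for the consistency of contrastive learning need a model of fixed size with a compact parameter space. We remove both restrictions and determine exactly how fast an unconstrained model may grow. Suppose that the data and the noise are modelled as mixtures of $K$ and $L$ members of an exponential family. For non-discrete features computed by a ReLU network, contrastive learning from $n$ observations is consistent if and only if $\min(K,L)=o(n)$. There is no logarithmic factor, and the larger mixture may have any size. The result follows from a Rademacher bound, sharp in every feature dimension except three, which we prove by counting packings of ellipsoids. For Gaussian mixtures with free covariances and for ReLU networks of fixed depth, in dimension at least two, the exact condition is instead $W\log W=o(n)$, where $W$ is the number of parameters.

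**KEYWORDS**

Consistency, contrastive learning, mixture models, neural networks, Rademacher complexity

## 1 | INTRODUCTION

Let $p$ and $q$ be probability densities on $\mathbb R^m$, describing the data and the noise. Contrastive learning estimates $\log(p/q)$ by training a classifier to tell the two apart, and so avoids computing normalising constants (Gutmann and Hyvärinen, 2012).

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $Y$ is uniform on $\{0,1\}$, and $X$ has density $p$ given $Y=1$ and $q$ given $Y=0$. A logit $a:\mathbb R^m\to\mathbb R$ defines a discriminator $\sigma(a)$, where $\sigma(t)=1/(1+e^{-t})$. Its empirical risk and its risk are

$$J_n(a)=\frac1n\sum_{i=1}^n\log\left(1+e^{(1-2Y_i)a(X_i)}\right),\qquad J(a)=\mathbb EJ_n(a).$$

The optimal discriminator is $d^*=p/(p+q)$. We write $J_n^*$ and $J^*$ for its empirical risk and risk, and measure errors by the squared Hellinger distance

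$$h^2(a)=\frac12\int\left\{\left(\sqrt{\sigma(a)}-\sqrt{d^*}\right)^2+\left(\sqrt{1-\sigma(a)}-\sqrt{1-d^*}\right)^2\right\}\frac{p+q}{2}\,dx.$$

A sequence of classes $\mathcal A_n$ of logits is *well specified* if $p=qe^{a^*}$ for some $a^*$ belonging to every $\mathcal A_n$. We then call contrastive learning *consistent* if, for every sequence $\varepsilon_n\downarrow0$,

$$\sup\{h(a):a\in\mathcal A_n,\ J_n(a)<J_n^*+\varepsilon_n\}\xrightarrow{P}0. \tag{1}$$

As in Wald (1949), this concerns every estimator that fits about as well as the truth. In particular it covers all approximate minimisers of $J_n$, which matters because exact minimisers need not exist.

**Remark** The parameters of mixtures and networks are not identifiable, so we work with $h$. Convergence in $h$ is equivalent to convergence of the estimated logit to $a^*$ in probability under the law of $X$. For a fixed compact parameter space with a continuous parametrisation, it implies convergence to the set of true parameters.

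Gutmann and Hyvärinen (2012) base their consistency theorem on the condition $\sup_a|J_n(a)-J(a)|\to0$ in probability. Christensen (n.d., Propositions 6, 8 and 9) showed that this holds when the expected Rademacher complexity of the logits vanishes. He verified the latter for two models of fixed size with compact parameter spaces, and asked for bounds that do not need compactness. The first model is a neural network. The second is the mixture model of Matsuda and Hyvärinen (2019), whose logits form the class $\mathcal M(K,L)$ of functions

$$a(x)=\log\sum_{j=1}^Ke^{\phi_j(f(x))}-\log\sum_{l=1}^Le^{w_l(f(x))}. \tag{2}$$

Here $f:\mathbb R^m\to\mathbb R^D$ is a fixed feature map, typically a pretrained network, and $\phi_j,w_l$ are affine functions on $\mathbb R^D$. We place no restriction on their coefficients. The classes increase with $K$ and $L$, since a component can be split in two.

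Call a law on $\mathbb R^D$ *flat* if it is a countable mixture of laws, each having a Lebesgue density on some affine subspace. Single points count as subspaces. If $f$ is a ReLU network, then it is piecewise affine, so the law of $f(X)$ is flat for all $p$ and $q$. Put

$$\rho_D(t)=\begin{cases}t^{1/2},&D\le2,\\ t^{1/2}\log(e^2+1/t),&D=3,\\ t^{2/(D+1)},&D\ge4.\end{cases}$$

Our main result is the following.

**Theorem 1** *Let $p=qe^{a^*}$ with $a^*\in\mathcal M(K_0,L_0)$. Let $\mathcal A_n=\mathcal M(K_n,L_n)$ with $K_n\ge K_0$ and $L_n\ge L_0$, and put $k_n=\min(K_n,L_n)$.*

1. *If the law of $f(X)$ is flat and not discrete, then contrastive learning is consistent if and only if $k_n=o(n)$.*

2. *Suppose that $f(X)$ has a density bounded by $\beta$ and supported in $[0,1]^D$, and that $k_n\le n$. Then the discriminators $\sigma(a)$, $a\in\mathcal A_n$, have expected Rademacher complexity at most $C\rho_D(k_n/n)$. Every estimator $\hat a\in\mathcal A_n$ with $J_n(\hat a)\le J_n^*+\varepsilon$ satisfies*
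$$\mathbb Eh^2(\hat a)\le\varepsilon+C\rho_D(k_n/n)\log(en/k_n).$$
*The constant $C$ depends only on $D$ and $\beta$.*

3. *For every measurable $f$, the condition $(K_n+L_n)\log(K_n+L_n)=o(n)$ implies consistency. For the Gaussian features $f(x)=(x,xx^\top)$ with $m\ge2$, it is also necessary.*

As bounds in terms of $k_n$, the first estimate in part 2 has the exact order when $D\ne3$, and the second is minimax optimal up to its logarithm when $D\ge4$ (Proposition 11). Theorem 5 gives the exact consistency threshold for ReLU networks.

Several earlier results are close to ours. Riou-Durand and Chopin (2018) treat a single exponential family. Van de Geer (1993) derives Hellinger consistency of maximum likelihood from uniform laws for transformed densities, and Yara and Terada (2024) develop this approach for logistic regression with networks. Bilodeau et al. (2023) obtain risk of order $V(\log n)^2/n$, by aggregation, for any class of pseudo-dimension $V$. Recent bounds for softmax gating use bounded or Lipschitz parametrisations, and grow like the number of parameters times a logarithm (Ghosh et al., 2026; He et al., 2026).

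Dimension counts of this kind cannot give part 1. Already for $L=1$, limits of the discriminators include the indicators of unions of $K$ half-spaces. For $D\ge4$ these have VC dimension of order $DK\log K$ (Csikós et al., 2018), whereas our condition does not restrict $K$ at all. The case $L=1$ can be handled by the uniform law for convex sets (Ranga Rao, 1962; Han, 2021). Our main task is to pass from one component to $k$ components without paying a factor $\log k$ for their positions and shapes. We attach disjoint ellipsoids to the components, and show that disjointness removes this factor.

Section 2 gives general criteria for consistency and inconsistency. Section 3 treats neural networks, and Section 4 proves Theorem 1. Section 5 discusses what remains open.

## 2 | RADEMACHER COMPLEXITY AND CONSISTENCY

Call a class *shift invariant* if it is closed under adding constants. Both of our unconstrained models have this property, and for such classes uniform convergence of $J_n$ fails. Indeed, if $J(a)<\infty$, then

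$$\frac{J_n(a+c)-J(a+c)}{c}\to\frac1n\sum_{i=1}^n(1-Y_i)-\frac12\qquad\text{as }c\to\infty.$$

We therefore measure the complexity of the discriminators rather than that of the logits. All our classes depend continuously on a parameter in a separable space, so suprema may be taken over countable subsets.

**Definition** Let $\Omega_1,\dots,\Omega_n$ be independent uniform signs, independent of the sample. For a class $\mathcal A$ of logits, put

$$R_n(\mathcal A)=\sup_{c\in\mathbb R}\ \mathbb E\sup_{a\in\mathcal A}\frac1n\sum_{i=1}^n\Omega_i\,\sigma(a(X_i)+c).$$

We always have $R_n(\mathcal A)\le1/2$. For a shift invariant class, $R_n$ is the expected Rademacher complexity of the discriminators. By the contraction lemma, $R_n$ is at most a quarter of the expected Rademacher complexity of the logits. Thus $R_n\to0$ is a weaker hypothesis than Christensen's.

We use three elementary facts about the expected supremum of a signed sum. It is subadditive when the indices are split into groups. By Jensen's inequality, it does not decrease when independently signed terms are added. It is unchanged when every function $u$ is replaced by $1-u$.

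The next proposition is a quantitative variant of the Hellinger arguments cited above.

**Proposition 2** *For any $p$, $q$ and $\mathcal A$, with $R=R_n(\mathcal A)$,*

$$\mathbb E\sup_{a\in\mathcal A}\{h^2(a)+J_n^*-J_n(a)\}\le4R\log\frac{e}{2R}. \tag{3}$$

*If $(\mathcal A_n)$ is well specified and $R_n(\mathcal A_n)\to0$, then contrastive learning is consistent and $\inf_{\mathcal A_n}J_n\to J^*$ in probability.*

**Proof** Fix $\eta=e^{-T}\in(0,1]$. Write $d_1=\sigma(a)$ and $d_0=1-d_1$, define $d_y^*$ in the same way, and put $e_y=\eta+(1-\eta)d_y$. The truncated loss $-\log e_y$ is at most the loss $-\log d_y$, and direct integration gives

$$-\log e_y=\int_0^T\sigma((1-2y)a-c)\,dc.$$

The integrand is $\sigma(a-c)$ for $y=0$ and $1-\sigma(a+c)$ for $y=1$. Splitting the sample by label shows that the truncated losses have expected Rademacher complexity at most $2RT$. Let $J_n^T$ and $J^T$ be the truncated risks. Symmetrisation gives

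$$\mathbb E\sup_a\{J^T(a)-J_n^T(a)\}\le4RT. \tag{4}$$

Since $\log t\ge2(1-t^{-1/2})$ and $e_0+e_1=1+\eta$,

$$\sum_yd_y^*\log\frac{d_y^*}{e_y}\ge2-2\sum_y\sqrt{d_y^*e_y}=\sum_y\left(\sqrt{d_y^*}-\sqrt{e_y}\right)^2-\eta.$$

Also $\sum_y(\sqrt{e_y}-\sqrt{d_y})^2\le\sum_y(e_y-d_y)=\eta$. Hence the right side is at least $\frac12\sum_y(\sqrt{d_y^*}-\sqrt{d_y})^2-2\eta$. Integrating, we obtain

$$J^T(a)\ge J^*+h^2(a)-2\eta.$$

As $J_n\ge J_n^T$ and $\mathbb EJ_n^*=J^*$, the left side of (3) is at most $4RT+2\eta$. Take $\eta=2R$, or let $\eta\to0$ if $R=0$.

In the well-specified case, the supremum in (3) is at least $J_n^*-\inf J_n\ge0$. The remaining claims follow from Markov's inequality and the law of large numbers. ∎

**Remark** Christensen's conclusions for his two models can be recovered as well. For a compact parameter space and a jointly continuous logit, the class is totally bounded in the supremum norm on every ball. Thus $R_n\to0$, and consistency needs no moment assumption. If also $\mathbb E\sup_a|a(X)|<\infty$, then the truncation error is bounded by $\log(1+\exp(\sup_a|a|-T))$, whose mean vanishes as $T\to\infty$. Applying (4) in both directions then gives uniform convergence of $J_n$.

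All our converse results use the following criterion.

**Lemma 3** *Let $(\mathcal A_n)$ be well specified and shift invariant. Suppose that, for some $\delta>0$ and infinitely many $n$, there is a random set $U$ with the following properties.*

1. *Almost surely, $U$ contains no $X_i$ with $Y_i=0$, and*
$$\mathbb E\,\frac1n\sum_{i=1}^nY_i1_U(X_i)\log\frac1{d^*(X_i)}\ge\delta.$$

2. *Almost surely, there are $a_\lambda\in\mathcal A_n$ such that, as $\lambda\to\infty$, we have $a_\lambda(X_i)\to\infty$ for $X_i\in U$ and $a_\lambda(X_i)\to a^*(X_i)$ for $X_i\notin U$.*

*Then $\inf_{\mathcal A_n}J_n$ does not converge in probability to $J^*$, and contrastive learning is not consistent.*

**Proof** Put $G_n=J_n^*-\inf J_n$. The hypotheses give $\mathbb EG_n\ge\delta$ infinitely often. Moreover $0\le G_n\le J_n^*$, and $J_n^*$ has bounded second moment because $t\log^2t$ is bounded on $(0,1]$. Hence, for some $\gamma>0$, we have $\mathbb P(G_n>\gamma)\ge\gamma$ infinitely often. This proves the first claim.

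On this event choose $a$ with $J_n(a)<J_n^*-\gamma$. The loss is 1-Lipschitz in the logit, so $J_n(a+\gamma)<J_n^*$ too. But $\max\{h(a),h(a+\gamma)\}$ is bounded away from zero over all logits $a$. Otherwise some sequence would converge in probability both to $a^*$ and to $a^*-\gamma$. Thus (1) fails. ∎

## 3 | NEURAL NETWORKS

Fix $m\ge2$ and $H\ge1$. Let $\mathcal N(N)$ be the class of dense ReLU networks on $\mathbb R^m$ with $H$ hidden layers of $N$ units, an affine output, and unrestricted weights and biases. The number of parameters is of order $N$ if $H=1$, and of order $N^2$ if $H\ge2$.

We first show that about $n/\log n$ thin regions can capture a fixed share of the data while avoiding the noise. Cut $\mathbb R^m$ by hyperplanes $\{x_1=\text{constant}\}$ into $s$ *strips* of equal $q$-mass. A *tile* is the intersection of a strip with a set $\{\alpha<x_2-bx_1<\alpha'\}$, where $\alpha,\alpha',b\in\mathbb R$.

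**Lemma 4** *Let $p=qe^{a^*}$ and $c>0$. There is $\delta>0$ such that the following holds for all large $n$. If $1\le s\le\sqrt n$ and $sk\ge cn/\log n$, then one can choose at most $k$ tiles in each strip so that their union $U$ satisfies property 1 of Lemma 3. Almost surely, no sample point lies on the boundary of a strip or of a chosen tile.*

**Proof** Take independent $\xi_1,\dots,\xi_n\sim q$, and generate the sample so that $X_i=\xi_i$ when $Y_i=0$. The labels and the data points are independent of the $\xi_i$. We construct $U$ from the $\xi_i$ and auxiliary randomness, so that it contains no $\xi_i$ and $\mathbb Eq(U)$ is bounded below. This suffices. Indeed, the expectation in property 1 then equals $\frac12\mathbb E\int_Up\log(1/d^*)$, and $p\log(1/d^*)$ has a strictly positive density with respect to $q$.

For the construction, project onto the first two coordinates. Put

$$r=\left\lceil\frac{25n}{s\log n}\right\rceil,\qquad\pi=\left(1-\frac1{sr}\right)^n,\qquad M=\left\lceil\frac1{10\pi}\right\rceil,\qquad w=\frac{M^2}{r}.$$

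Uniformly in $s$, we have $r\ge\sqrt n/\log n$, $M=n^{1/25+o(1)}$ and $M\pi\to1/10$. For each $j=1,\dots,M$, cut every strip along level lines of $x_2-jsx_1$ into $r$ pieces of mass $1/(sr)$. Call a piece *narrow* if it lies between two levels at most $w$ apart, and *empty* if it contains no $\xi_i$. Each piece is empty with probability $\pi$.

For each $j$, the narrow pieces have total mass $1-o(1)$, uniformly in $j$. To see this, consider the square $[-\sqrt M,\sqrt M]^2$, whose mass tends to one. If a strip meets it in a rectangle of width $b$, then at most $2+(2\sqrt M+Msb)/w$ pieces that are not narrow meet this rectangle. Summing over the strips, these pieces have total mass at most $2/r+4/\sqrt M$.

Two narrow pieces through $x$ with different values of $j$ intersect inside $x+\Gamma$, where

$$\Gamma=[-2w/s,2w/s]\times[-3Mw,3Mw].$$

Let $A=\{x:q(x+\Gamma)\le1/n\}$. By Fubini's theorem and Markov's inequality, the complement of $A$ has Lebesgue measure at most $n|\Gamma|=24nM^5/(sr^2)\to0$. Hence $q(A)\to1$. For large $n$, two narrow pieces through a point of $A$ are both empty with probability at most

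$$\left(1-\frac2{sr}+\frac1n\right)^n\le\pi^2\left(1+\frac2n\right)^n\le8\pi^2.$$

Let $U_0$ be the union of the empty narrow pieces. Bonferroni's inequality, integrated over $A$, gives

$$\mathbb Eq(U_0)\ge(1-o(1))M\pi-4(M\pi)^2\ge1/20.$$

The expected number of empty narrow pieces in a strip is at most $r$. Discard the strips that contain more than $40r$ of them, losing expected mass at most $1/40$. In each remaining strip, keep $k$ of these pieces uniformly at random, or all of them if there are fewer. Their union satisfies $\mathbb Eq(U)\ge\frac1{40}\min\{1,k/(40r)\}$, and $k/r\ge c/26$ for large $n$. ∎

In the next theorem, sufficiency follows from known dimension bounds. The additional content is necessity, at every fixed well-specified pair $p,q$. The use of slabs goes back to Baum (1988), and the use of two layers to obtain quadratically many degrees of freedom is familiar from memorisation results (Yun et al., 2019).

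**Theorem 5** *Let $p=qe^{a^*}$ with $a^*\in\mathcal N(N_0)$. Let $\mathcal A_n=\mathcal N(N_n)$ have $W_n$ parameters, where $N_n\ge N_0$. Then contrastive learning is consistent if and only if $W_n\log W_n=o(n)$.*

**Proof** The class has pseudo-dimension $O(HW_n\log W_n)$ (Bartlett et al., 2019), and composing with $\sigma$ does not increase it. A $[0,1]$-valued class of pseudo-dimension $V$ has Rademacher complexity $O(\sqrt{V/n})$ (Van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). Proposition 2 now gives sufficiency.

If the condition fails, then $W_n\ge cn/\log n$ for some $c>0$ and infinitely many $n$. For $H=1$, take $s=1$ and $k=\lfloor(N_n-N_0)/3\rfloor$. For $H\ge2$, take

$$s=k=\min\{\lfloor(N_n-N_0-2)/3\rfloor,\lfloor\sqrt n\rfloor\}.$$

Lemma 4 applies in both cases. Arrange its tiles in $k$ rows, each with at most one tile per strip. A row has the form $\{\alpha(x_1)<x_2<\alpha'(x_1)\}$, where $\alpha\le\alpha'$ are affine on each strip and coincide on strips without a tile. The function

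$$(x_2-\alpha)_+-2\left(x_2-\tfrac12(\alpha+\alpha')\right)_++(x_2-\alpha')_+$$

is positive on the row and zero elsewhere. Let $F$ be the sum of these functions over the rows.

If $s=1$, then $F$ needs one layer of $3k$ units. Otherwise, make all $\alpha,\alpha'$ continuous by linear interpolation across short intervals around the strip boundaries. If the intervals are short enough, no value at a sample point changes. The functions now share $2(s-1)$ knots. So $F$ needs $2s+2$ units in the first layer, $3k$ in the second, and one in each further layer. In either case $a^*+\lambda F\in\mathcal A_n$, and Lemma 3 applies. ∎

## 4 | MIXTURES OF EXPONENTIAL FAMILIES

For the logit (2), let $g=\log(\sum_je^{\phi_j}+\sum_le^{w_l})$, a convex function on $\mathbb R^D$. As functions of the features,

$$\sigma(a)=\sum_{j=1}^Ke^{\phi_j-g},\qquad1-\sigma(a)=\sum_{l=1}^Le^{w_l-g}.$$

Let $Q=[0,1]^D$, and let $\mathcal U_k$ consist of all functions

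$$u=\sum_{l=1}^ke^{b_l-g}\quad\text{with }u\le1\text{ on }Q, \tag{5}$$

where the $b_l$ are affine and $g$ is any continuous convex function on $Q$. It suffices to bound the complexity of $\mathcal U_k$ for $k=\min(K,L)$.

Until the end of Proposition 10, $Z_1,\dots,Z_n$ are independent points of $Q$ with a common density bounded by $\beta$. Constants $C,c>0$ depend only on $D$ and $\beta$, and may change from line to line. Put $\psi(t)=t\rho_D(1/t)$, with $\psi(0)=0$. Since $\psi$ increases and $\psi(t)/t$ decreases,

$$\psi(st)\le(1+s)\psi(t)\qquad(s\ge0,\ t>0). \tag{6}$$

Ellipsoids are closed and have positive volume. We write $|E|$ for the volume of $E$, $tE$ for its dilation about its centre, and $E^0$ for its translate centred at the origin. If $E\subseteq F$, then $E^0\subseteq F^0$ by symmetry, and hence $tE\subseteq tF$ for $t\ge1$.

We begin with two standard results.

**Lemma 6 (Bousquet's inequality)** *Let $S=\max_u\sum_i\Omega_iu(Z_i)$, where $u$ ranges over finitely many $[0,1]$-valued functions. For $t\ge0$,*

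$$\log\mathbb Ee^{tS}\le t\,\mathbb ES+\left(2\,\mathbb ES+n\max_u\mathbb Eu(Z_1)^2\right)(e^t-t-1).$$

**Proof** See Boucheron et al. (2013, Theorem 12.5). ∎

**Lemma 7** *For an ellipsoid $F$, let $\Delta(F)$ be the supremum of $\sum_i\Omega_i1_A(Z_i)$ over closed convex sets $A\subseteq F$, including the empty set. Then*

$$\mathbb E\Delta(F)\le C\min\{n|F|,\psi(n|F|)\}.$$

**Proof** The first bound follows by counting the points in $F$.

For $N$ independent uniform points in a ball, the expected supremum over convex sets is at most $C\psi(N)$. This is classical for $D=1$. For $D\ge2$, convex sets have $L^1$ bracketing entropy $O(\varepsilon^{-(D-1)/2})$ (Bronshtein, 1976), and the bound follows from Han (2021, Theorem 2.3 and Remark 2.4(2)) by desymmetrisation. By affine invariance, it holds for uniform points in $F$.

Replace $n$ by an independent Poisson variable with mean $n$. This variable is at least $n$ with probability at least $1/2$, so the expected supremum drops by at most a factor of two. The points in $F$ now form a Poisson process of intensity at most $n\beta$. Add independently signed points to make the intensity equal to $n\beta$. Then $\mathbb E\Delta(F)\le C\,\mathbb E\psi(N)$, where $N$ is Poisson with mean $n\beta|F|$. Now apply (6). ∎

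Next we discretise the ellipsoids. Call $E$ and $F$ *close* if $E\subseteq2F$ and $F\subseteq2E$. For each $v\in\{1,\frac12,\frac14,\dots\}$, fix a maximal family $\mathcal E_v$ of ellipsoids in $Q$ of volume $v$, no two of which are close. Every ellipsoid in $Q$ of volume $v$ is then close to a member of $\mathcal E_v$. The family is finite, because such ellipsoids form a compact set and sufficiently near ones are close.

A *packing* is a possibly empty family of pairwise disjoint ellipsoids. The next lemma shows in particular that $\mathcal E_v$ contains at most $e^{C/v}$ packings, whereas choosing the members one at a time would give $e^{(C/v)\log(2/v)}$. Its last step is a weighted version of the maximum-degree argument of Kleitman and Winston (1982).

**Lemma 8** *There is $\kappa>0$, depending only on $D$, such that for all $v$ and $0<z\le1$,*

$$\sum_{\text{packings }I\subseteq\mathcal E_v}z^{\#I}\le\exp(Cz^\kappa/v).$$

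**Proof** We first show that, with $b=D^2(D+1)$, every $E\in\mathcal E_v$ satisfies

$$\#\{F\in\mathcal E_v:|E\cap F|\ge tv\}\le Ct^{-b}\qquad(0<t\le1). \tag{7}$$

Apply an affine map taking $E$ to the unit ball $B$. Write an ellipsoid counted in (7) as $F=y+AB$, where $A$ is positive definite with eigenvalues $a_1\ge\dots\ge a_D$ of product one. Every section of $F$ orthogonal to its longest axis has volume at most $C/a_1$, and $B$ has width two. Thus $a_1\le C/t$. It follows that $\|y\|\le1+a_1\le C/t$ and $a_D\ge a_1^{1-D}\ge ct^{D-1}$.

If two such pairs satisfy $\|y-y'\|+\|A-A'\|\le ct^{D-1}$, with the operator norm on matrices, then $y'+A'B\subseteq y+2AB$ and vice versa. So the pairs coming from $\mathcal E_v$ are $ct^{D-1}$-separated. They lie in a ball of radius $C/t$ in a space of dimension at most $D(D+1)$. Comparing volumes proves (7).

Now let $\mathcal V\subseteq\mathcal E_v$ have $s\ge1$ members. By the Cauchy–Schwarz inequality,

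$$\sum_{E,F\in\mathcal V}|E\cap F|=\int_Q\Big(\sum_{E\in\mathcal V}1_E\Big)^2\ge(sv)^2.$$

Hence some $E\in\mathcal V$ has $\sum_{F\in\mathcal V}|E\cap F|/v\ge sv$. Let $N\ge1$ be the number of members of $\mathcal V$ that meet $E$, including $E$ itself. By (7), the $j$th largest term in this sum is at most $Cj^{-1/b}$. Therefore $sv\le CN^{1-1/b}$, that is,

$$N\ge c(sv)^{1+2\gamma},\qquad\gamma=\frac1{2(b-1)}. \tag{8}$$

Let $P(\mathcal V)$ be the sum of $z^{\#I}$ over packings $I\subseteq\mathcal V$. For a large constant $C_0\ge2$, put

$$\varepsilon_s=\min\{z,C_0(sv)^{-1-\gamma}\}.$$

We prove by induction on $s$ that $P(\mathcal V)\le\exp(\varepsilon_1+\dots+\varepsilon_s)$. The case $s=0$ is immediate. A packing either omits $E$, or contains $E$ and no other member meeting it. Since $\varepsilon_s$ is nonincreasing, the induction hypothesis gives

$$P(\mathcal V)\le e^{\varepsilon_1+\dots+\varepsilon_s}\left(e^{-\varepsilon_s}+ze^{-N\varepsilon_s}\right).$$

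If $\varepsilon_s=z$, the bracket is at most $e^{-z}(1+z)\le1$. Otherwise $x=sv>1$ and $\varepsilon_s<1$. For $C_0$ large enough, (8) gives

$$ze^{-N\varepsilon_s}\le\exp(-cC_0x^\gamma)\le x^{-1-\gamma}\le\varepsilon_s/2\le1-e^{-\varepsilon_s}.$$

This completes the induction. Finally,

$$\sum_{s\ge1}\varepsilon_s\le\frac1v\int_0^\infty\min\{z,C_0x^{-1-\gamma}\}\,dx\le\frac{C}{v}z^{\gamma/(1+\gamma)}.\qquad∎$$

We now attach a packing to each $u\in\mathcal U_k$. The terms in (5) share the function $g$, and this forces two terms to have comparable shapes whenever their central parts meet. The observation is an analogue of the overlap property of Macbeath regions (Ewald et al., 1970).

**Lemma 9** *For each $u\in\mathcal U_k$ there are a packing $I\subseteq\bigcup_v\mathcal E_v$ with $\#I\le k$ and a decomposition $u=\sum_{E\in I}u_E$ into nonnegative functions, such that $\int_Qu_E\le C|E|$ and, for all points $Z_i\in Q$ and all signs,*

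$$\sum_i\Omega_iu_E(Z_i)\le C\int_0^\infty e^{-t}\Delta(C(1+t)E)\,dt. \tag{9}$$

**Proof** Write $e^{b_l-g}=c_le^{-\chi_l}$, where $\chi_l$ is convex with minimum zero on $Q$. Put $A_l(t)=\{z\in Q:\chi_l(z)\le t\}$. By John's theorem, there is an ellipsoid $F_l$ with $F_l\subseteq A_l(1)\subseteq DF_l$. If $z_l$ minimises $\chi_l$, then convexity gives

$$A_l(t)\subseteq z_l+t(A_l(1)-z_l)\subseteq2tDF_l\qquad(t\ge1). \tag{10}$$

Suppose that $z\in\frac12F_l\cap\frac12F_j$, and let $y\in\frac12F_l^0$. Then $z\pm y\in F_l\subseteq Q$. Since $\chi_j-\chi_l$ is affine,

$$\chi_j(z+y)+\chi_j(z-y)=2\chi_j(z)+\chi_l(z+y)+\chi_l(z-y)-2\chi_l(z)\le4.$$

Both terms on the left are nonnegative, so $z\pm y\in A_j(4)\subseteq8DF_j$. Thus $y\in8DF_j^0$, and $F_l^0\subseteq16DF_j^0$. As $F_l\subseteq z+\frac32F_l^0$, we have shown that

$$\tfrac12F_l\cap\tfrac12F_j\ne\emptyset\quad\Longrightarrow\quad F_l\subseteq25DF_j. \tag{11}$$

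Choose $r_l\in(\frac18,\frac14]$ so that $v=|r_lF_l|$ is a power of two, and choose $E_l\in\mathcal E_v$ close to $r_lF_l$. Then $E_l\subseteq\frac12F_l$ and $F_l\subseteq16E_l$. Let $I$ be a maximal packing among $E_1,\dots,E_k$. Assign each index $l$ to one $E\in I$ that meets $E_l$, write $l\to E$, and put $u_E=\sum_{l\to E}c_le^{-\chi_l}$.

If $l\to E$, then (11), used in both directions, gives $F_l\subseteq400DE$ and $E\subseteq400DE_l$. Hence $|E_l|\ge c|E|$, and (10) gives $A_l(t)\subseteq C(1+t)E$ for all $t\ge0$. Since $\chi_l\le1$ on $E_l$ and $u\le1$,

$$e^{-1}\sum_{l\to E}c_l|E_l|\le\int_{Q\cap400DE}u\le C|E|.$$

Therefore $\sum_{l\to E}c_l\le C$. Both claims now follow from the identity

$$u_E=\sum_{l\to E}c_l\int_0^\infty e^{-t}1_{A_l(t)}\,dt,$$

because each $A_l(t)$ is closed and convex. ∎

These lemmas yield the Rademacher bound.

**Proposition 10** *For $1\le k\le n$,*

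$$\mathbb E\sup_{u\in\mathcal U_k}\frac1n\sum_{i=1}^n\Omega_iu(Z_i)\le C\rho_D(k/n).$$

**Proof** By separability and monotone convergence, it suffices to treat a finite subclass. For each of its members $u$, fix the decomposition of Lemma 9. Let $I_v(u)$ be the part of its packing that lies in $\mathcal E_v$, and put $u^{(v)}=\sum_{E\in I_v(u)}u_E$. The packing has at most $k$ members and total volume at most one, so

$$\sum_v(1+kv)\,\#I_v(u)\le2k. \tag{12}$$

For a packing $I\subseteq\mathcal E_v$, let $S_I$ be the maximum of zero and of the sums $\sum_i\Omega_iu^{(v)}(Z_i)$ over those $u$ with $I_v(u)=I$. These functions $u^{(v)}$ take values in $[0,1]$ and have second moments at most $Cv\,\#I$. By (9), Lemma 7 and (6),

$$\mathbb ES_I\le C\,\#I\,\min\{nv,\psi(nv)\}.$$

Lemma 6 therefore gives, for all $t\ge0$,

$$\log\mathbb Ee^{tS_I}\le C_1\,\#I\,\{t\psi(nv)+nv(e^t-t-1)\}. \tag{13}$$

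Put

$$\nu=n/k\ge1,\qquad x=kv,\qquad\tau=\log(e+1/x),\qquad t=\tau/\sqrt\nu.$$

Then $t\psi(\nu)\ge\tau\ge1$, and $\psi(nv)\le(1+x)\psi(\nu)$ by (6). Since $(e^t-t-1)/t^2$ increases and $t\le\tau$,

$$nv(e^t-t-1)\le xe^\tau\le e(1+x).$$

Thus the right side of (13) is at most $4C_1(1+x)t\psi(\nu)\,\#I$. Define

$$\lambda=(4C_1+2/\kappa)\psi(\nu),\qquad M_v=\max_I\{S_I-\lambda(1+x)\,\#I\},$$

where the maximum is over packings in $\mathcal E_v$. The empty packing shows that $M_v\ge0$. By Jensen's inequality and Lemma 8 with $z=e^{-2\tau/\kappa}$,

$$\mathbb EM_v\le\frac1t\log\sum_Ie^{-2\tau\,\#I/\kappa}\le\frac{Ce^{-2\tau}}{tv}\le Ck\sqrt\nu\,\frac{x}{(1+ex)^2}.$$

The values $x=kv$ form a geometric sequence of ratio $1/2$, so $\sum_v\mathbb EM_v\le Ck\sqrt\nu$. By (12), every $u$ in the subclass satisfies

$$\sum_i\Omega_iu(Z_i)\le\sum_vS_{I_v(u)}\le\sum_vM_v+2k\lambda.$$

The right side has expectation at most $Ck\psi(\nu)=Cn\rho_D(k/n)$. ∎

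We can now prove the main theorem.

**Proof of Theorem 1** *Part 2.* The class $\mathcal A_n$ is shift invariant, and either its discriminators or their complements belong to $\mathcal U_{k_n}$ as functions of $f(x)$. Proposition 10 gives $R_n(\mathcal A_n)\le C\rho_D(k_n/n)$. The risk bound follows from (3), because $R\log(e/(2R))$ increases on $(0,1/2]$ and $\rho_D(t)\ge\sqrt t$ on $(0,1]$.

*Part 1, sufficiency.* Split each component of the flat law according to location and the size of its density. This gives a countable mixture in which each component is a point mass or has a bounded density on a cube in an affine subspace. Attach to each observation the index of its component.

Convex and affine functions remain so on an affine subspace. Hence, by Proposition 10 and monotonicity in the number of points, the observations from any one component contribute $o(1)$ to $R_n$ when $k_n=o(n)$. For a point mass the contribution is at most $n^{-1/2}$. The components beyond the first $M$ contribute at most their total weight. Letting $n\to\infty$ and then $M\to\infty$ gives $R_n\to0$, and Proposition 2 applies.

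*Part 1, necessity.* Some coordinate $t(X)$ of $f(X)$ has a law that is not discrete. Cut the real line into $M$ intervals, and let $b_1,\dots,b_M$ be the affine pieces of a convex piecewise linear function with exactly these breakpoints. For any $c_j\in\{-1,0,1\}$, as $\lambda\to\infty$,

$$\log\sum_je^{\lambda b_j(t)+c_j\sqrt\lambda}-\log\sum_je^{\lambda b_j(t)}=c_l\sqrt\lambda+o(1) \tag{14}$$

at each interior point $t$ of the $l$th interval. Adding $a^*$ to the left side, evaluated at $t=t(x)$, gives a member of $\mathcal M(MK_0,ML_0)$.

Suppose that $k_n\ge cn$ infinitely often. For such large $n$, choose $s\le n$ of order $n$ with $(2s+1)\max(K_0,L_0)\le k_n$. Consider the indices $i\le s$ for which $Y_i=1$ and $t(X_i)$ is not an atom of the law of $t(X)$. Almost surely, each of these values occurs only once in the sample. Enclose them in short disjoint intervals whose closures contain no other sample value, and let $U$ be the preimage of their union.

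Taking $c_j=1$ on these intervals and $c_j=0$ on the others, (14) gives property 2 of Lemma 3. The expectation in property 1 equals

$$\frac sn\,\mathbb E\left[Y\,1\{t(X)\text{ is not an atom}\}\log\frac1{d^*(X)}\right].$$

This is bounded below because $0<d^*<1$, so Lemma 3 applies.

*Part 3, sufficiency.* We count sign patterns, as in Goldberg and Jerrum (1995). Put $k=K_n+L_n$. Considering $k\le\sqrt n$ and $k>\sqrt n$ separately shows that $k\log n=o(n)$, so we may assume $k\le n$. Let $s_{i1},\dots,s_{ik}$ be the exponents in (2) at $X_i$. They are linear in the $k(D+1)$ parameters. There are at most $n^5$ inequalities of the form

$$s_{ij}-s_{ij'}\ge\log(r/n^2),\qquad r=1,\dots,n^2,$$

and together they have at most $(n^5+1)^{k(D+1)}$ patterns of truth values.

For each $i$, a pattern determines the maximising indices, and determines each number $\exp(s_{ij}-\max_{j'}s_{ij'})$ to within $n^{-2}$. The discriminator is a partial sum of these numbers divided by their total, which is at least one. It is therefore determined to within $k/n^2\le1/n$. The maximal inequality for finitely many signed sums gives

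$$R_n\le\frac1n+\sqrt{\frac{2k(D+1)\log(n^5+1)}{n}}\to0.$$

*Part 3, necessity.* If the condition fails then, after exchanging the labels if necessary, $K_n\ge cn/\log n$ infinitely often. Apply Lemma 4 with $s=1$ and $k=K_n-K_0$. For each tile $\{\alpha<x_2-bx_1<\alpha'\}$, add the non-normalised Gaussian component

$$\exp\{-\|x\|^2-\lambda(x_2-bx_1-\alpha)(x_2-bx_1-\alpha')\}$$

to the first sum in $a^*$. It tends to infinity inside the tile and to zero outside its closure. Lemma 3 applies. ∎

Finally, we show that part 2 cannot be substantially improved. The proof adapts the classical construction with disjoint spherical caps (Dudley, 1982).

**Proposition 11** *Let $f$ be the identity on $\mathbb R^D$, let $1\le k\le n$, and let $K$ be sufficiently large in terms of $n$ and $D$. There are $c,\beta>0$, depending only on $D$, such that the following hold.*

1. *If $X$ is uniform on $Q$, then $R_n(\mathcal M(K,k))\ge c(k/n)^{1/2}$. If moreover $D\ge4$, then $R_n(\mathcal M(K,k))\ge c(k/n)^{2/(D+1)}$.*

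2. *If $D\ge4$, every estimator has $\mathbb Eh^2\ge c(k/n)^{2/(D+1)}$ for some densities $p,q\le\beta$ on $Q$ with $\log(p/q)\in\mathcal M(K,k)$.*

**Proof** Cut $Q$ into $k$ equal slabs along one coordinate. By (14), every $\{0,1\}$-valued function that is constant on the slabs is an almost everywhere limit of discriminators. Each slab contributes the expected positive part of its sum of signs, which is at least $c\sqrt{n/k}$. This proves the first bound.

Let $D\ge4$. Place $k$ disjoint closed balls $B_l$ of radius $k^{-1/D}/8$ in $Q$. A cap with relative volume $\varepsilon$ has angular radius of order $\varepsilon^{1/(D+1)}$. So, for a small constant $c_1$, the balls contain an even number

$$M\ge ck(n/k)^{(D-1)/(D+1)}=cn(k/n)^{2/(D+1)}$$

of disjoint caps, each of volume $c_1/n$. Remove any selection of the caps from the balls, and call the remaining set $V$.

We claim that $1_{Q\setminus V}$ can be approximated arbitrarily well in $L^1(Q)$ by discriminators with $L=k$. Write $B_l=\{\|z\|^2\le b_l(z)\}$, and write a cap of $B_l$ as $B_l\cap\{\zeta>0\}$, with $b_l$ and $\zeta$ affine. Let $g$ be the maximum of $\|z\|^2$ and of the functions $b_l+\varepsilon\zeta$ belonging to removed caps. For small $\varepsilon>0$, each such function is below $\|z\|^2$ on all the other balls. Hence, up to null sets, $g-\max_lb_l$ is negative on $V$ and positive on $Q\setminus V$. Approximate $\|z\|^2$ uniformly on $Q$ by a maximum of tangent planes, and use large multiples of all these affine functions in (2). This proves the claim. There are finitely many selections, so one $K$ serves for all of them at any prescribed accuracy.

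Each cap contains exactly one sample point, carrying a positive sign, with probability at least $c$. Thus $R_n\ge cM/n$, which completes part 1.

For part 2, pair the caps and remove one from each pair, independently and uniformly. The volume $|V|$ does not depend on the choices, and lies between $1/2$ and a positive constant depending only on $D$. First let $p$ and $q$ be uniform on $Q\setminus V$ and $V$. If $c_1$ is small enough, a given pair contains no observation with probability at least $1/2$. On that event, its two configurations have equal likelihood. The density of $X$ is at least $1/2$ on $Q$, and the squared Hellinger distances of any prediction from zero and from one have average at least $1-2^{-1/2}$. So each pair contributes at least $c/n$ to the Bayes risk, which is therefore at least $cM/n$.

Now replace $p$ and $q$ by densities on $Q$ proportional to $\sigma(a)$ and $1-\sigma(a)$, where $a$ is the approximating logit above. They are bounded by a constant depending on $D$, and their log-ratio is a shift of $a$. They can be made arbitrarily close in total variation to the previous densities. For fixed $n$, the risk is continuous under such changes, uniformly over estimators, so half of the lower bound persists. ∎

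## 5 | DISCUSSION

Neither of the two models needs a compact parameter space. For mixtures with non-discrete flat features, only the size of the smaller mixture matters, and it may be any $o(n)$. Gaussian mixtures and ReLU networks behave differently because they can form thin slabs that cross one another. Each slab can then be chosen to hold about $\log n$ observations with the same label. With flat features, (11) prevents the central parts of differently shaped components from crossing, and Lemma 8 shows that this removes the logarithm.

The converse results concern the notion (1). They show that the minimal empirical risk fails to converge to $J^*$, and that some discriminators fit better than the truth while staying far from it. They do not exclude consistency of a particular algorithm that regularises implicitly.

Three questions remain. Our constants depend on the feature dimension, and we have not tried to optimise this dependence. For $D=3$, the upper and lower Rademacher bounds differ by a logarithm inherited from Lemma 7. Finally, Proposition 2 does not use localisation, so faster estimation rates may hold for $D\le2$, and its logarithm may be removable for $D\ge4$.
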